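\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\K}{\mathbf{K}}

\begin{document}

\title{The factor $\pi/2$ in Neumann boundary control of the heat equation with an unknown heat transfer coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study heat conduction in a bounded Lipschitz domain $\Omega$, with heat transfer coefficient $\alpha$ on a boundary portion $\Gamma_1$ and a prescribed flux on the rest. We ask how close the system can be brought to its stationary state at a given time $T$, by data that do not depend on $\alpha$, when it is only known that $\alpha\ge\alpha_0$. If the net stationary heat input is not zero, then for all initial temperatures, internal energies and fluxes of size $e^{o(T)}$ the worst error is at least $\exp(-(\frac{\pi}{2}+o(1))\alpha_0|\Gamma_1|T/|\Omega|)$. In every domain the constant $\pi/2$ is sharp as $\alpha_0\to0$. For a body initially at the exterior temperature and bounded fluxes $\lambda(t)q_0$ with a fixed profile, we find the exact exponent for every $\alpha_0$, in terms of a harmonic measure. In a spherical shell with uniform stationary flux, no data of size at most $e^{\sqrt T}$ improve that exponent, and the least error is $\alpha_0^{-(1+o(1))T/(2\vartheta)}$ as $\alpha_0,T\to\infty$, with $\vartheta$ explicit.
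\end{abstract}

\textbf{keywords:} Parabolic variational equalities, Neumann boundary control, Mixed boundary conditions, Lower bounds, Harmonic measure.

\section{Introduction}

We work with the systems studied by Bollo, Gariboldi and Tarzia \cite{BGT}. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected Lipschitz domain. Its boundary is divided into disjoint measurable sets $\Gamma_1$ and $\Gamma_2$ of positive measure, and $\Gamma_1$ has nonempty relative interior. For $\alpha>0$, the parabolic problem $S_\alpha$ and the elliptic problem $P_\alpha$ are
\begin{gather}
\frac{\partial u}{\partial t}-\Delta u=g\ \text{ in }\Omega,\quad
-\frac{\partial u}{\partial n}\Big|_{\Gamma_1}=\alpha(u-b),\quad
-\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=q,\quad u(0)=v_b,\\
-\Delta u=g_\infty\ \text{ in }\Omega,\quad
-\frac{\partial u}{\partial n}\Big|_{\Gamma_1}=\alpha(u-b),\quad
-\frac{\partial u}{\partial n}\Big|_{\Gamma_2}=q_\infty .
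\end{gather}
The value $\alpha=\infty$ stands for the problems $S$ and $P$, in which $u=b$ on $\Gamma_1$. We set
\[
H=L^2(\Omega),\quad V=H^1(\Omega),\quad Q=L^2(\Gamma_2),\quad
\mathcal H=L^2(0,T;H),\quad \mathcal Q=L^2(0,T;Q),
\]
\[
a(u,v)=\int_\Omega\nabla u\cdot\nabla\overline v\,dx,\qquad
a_\alpha(u,v)=a(u,v)+\alpha\int_{\Gamma_1}u\overline v\,d\gamma .
\]
The data are real: $b\in H^{1/2}(\Gamma_1)$, $v_b,g_\infty\in H$, $q_\infty\in Q$, $g\in\mathcal H$ and $q\in\mathcal Q$. The solution of $S_\alpha$ is the function $u_\alpha\in L^2(0,T;V)\cap H^1(0,T;V')$ with $u_\alpha(0)=v_b$ and
\begin{equation}\label{var}
\langle\dot u_\alpha,v\rangle+a_\alpha(u_\alpha,v)=(g,v)_H-(q,v)_Q+\alpha\int_{\Gamma_1}b\overline v\,d\gamma,\qquad\forall v\in V.
\end{equation}
The solution $u_{\infty\alpha}\in V$ of $P_\alpha$ is defined by the stationary version of (\ref{var}). Let $A_\alpha$ be the self-adjoint operator in $H$ associated with $a_\alpha$, and let $\mu(\alpha)$ be its least eigenvalue. The operator $A_\infty$ is associated with $a$ on $\{v\in V:v|_{\Gamma_1}=0\}$.

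In \cite{BGT} it is shown that $S_\alpha$ approximates $S$ as $\alpha\to\infty$, and fluxes $\lambda q_0$ with one real parameter are optimized. Theorem 6.1 there gives exponential convergence of $S$ to $P$ as $t\to\infty$ for suitably convergent data, and its proof applies to $S_\alpha$ uniformly in $\alpha\ge\alpha_0$. We ask how far this uniform rate can be improved by choosing the data well. Let $I=[\alpha_0,\alpha_1]$ with $0<\alpha_0<\alpha_1\le\infty$, where $\alpha_1=\infty$ means $I=[\alpha_0,\infty)$. For data $v_b,g,q$, which may depend on $T$ and $I$ but not on $\alpha$, the \emph{worst error} is
\begin{equation}\label{err}
\mathcal E=\sup_{\alpha\in I}\|u_\alpha(T)-u_{\infty\alpha}\|_H .
\end{equation}

Put $\kappa=|\Gamma_1|/|\Omega|$, so that $\kappa\alpha$ is the rate in Newton's law of cooling, and let
\[
\K(\varrho)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-\varrho^2t^2)}},\qquad \K(0)=\frac\pi2 .
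\]
If $\int_\Omega g_\infty\ne\int_{\Gamma_2}q_\infty$, we prove that all data of size $e^{o(T)}$ satisfy
\begin{equation}\label{main}
\mathcal E\ge\exp\big(-\K(\alpha_0/\alpha_1)\,\kappa\alpha_0T-o(T)\big).
\end{equation}
Thus an arbitrarily small uncertainty in $\alpha$ excludes superexponential accuracy.

To test this bound we fix $q_0\in Q\setminus\{0\}$, take
\begin{equation}\label{stat}
b=0,\qquad g_\infty=0,\qquad q_\infty=q_0,
\end{equation}
and formulate two control problems:
\begin{align}
E_I(T)&=\inf\{\mathcal E:\ v_b=0,\ g=0,\ q(t)=\lambda(t)q_0,\ \|\lambda\|_{L^\infty(0,T)}\le2\},\label{E}\\
\widetilde E_I(T)&=\inf\{\mathcal E:\ \|v_b\|_H+\|g\|_{\mathcal H}+\|q\|_{\mathcal Q}\le e^{\sqrt T}\}.\label{Et}
\end{align}
In (\ref{E}) the real parameter of \cite{BGT} is allowed to depend on time. Clearly $\widetilde E_I(T)\le E_I(T)$ for large $T$. We determine the exponential rate of $E_I(T)$ for every domain, profile and interval. It is at least $\frac\pi2\mu(\alpha_0)$, and it shows that the constant in (\ref{main}) is sharp as $\alpha_0\to0$. For $\widetilde E_I(T)$ with $I$ fixed, we determine the rate in a spherical shell with uniform flux. In other domains we only bound it.

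When the boundary conditions are known, exact steering of the heat equation is classical \cite{FR,FI,LR}. For a scalar control with a fixed profile, Chitour, Coron and Garavello \cite{CCG} showed that exact steering between stationary states fails in generic domains. Their argument uses an entire function that vanishes at eigenvalues, and the function $F_\lambda$ below comes from that idea and from the moment method \cite{FR}. Steering a family of systems with one input is known as ensemble or simultaneous control; see \cite{HS,LZ}, which mainly concern approximate controllability. Long-time estimates that are uniform in the coefficients, with controls that depend on them, are proved in \cite{HZ}. Our use of potential theory is modelled on the convergence factors of polynomial iterations \cite{DTT}. We know of no earlier result that gives (\ref{main}) or the exact rates obtained here.

Section 2 contains two estimates for holomorphic functions. In Section 3 we prove (\ref{main}) by taking $\alpha$ complex. In Section 4 we find the rate of (\ref{E}), and in Section 5 we let $\alpha_0\to\infty$. Section 6 gives a short answer to the open problem on constant real controls stated at the end of \cite{BGT}.

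\section{Harmonic Measure and Estimates for Holomorphic Functions}

This section defines the exponent $\omega$ of a set and proves the two estimates in which it appears. We write $\xi=\operatorname{Re}z$, $\xi_\pm=\max(\pm\xi,0)$ and $\Pi=\{\xi>0\}$, and $D(z,r)$ is an open disc. The maximum principle is applied only to subharmonic functions that are bounded above, so the point at infinity can be ignored \cite{Ra}.

The Green function of $\Pi$ with pole at $\sigma>0$ is
\[
G(z,\sigma)=\log\Big|\frac{z+\sigma}{z-\sigma}\Big|=\artanh\frac{2\sigma\xi}{\sigma^2+|z|^2}.
\]
For a positive measure $\nu$ on $[c,\infty)$, $c>0$, put
\[
G\nu(z)=\int G(z,\sigma)\,d\nu(\sigma),\qquad \tau_\nu=2\int\frac{d\nu(\sigma)}{\sigma}.
\]
We have $t\le\artanh t\le t/(1-t^2)$ on $[0,1)$, and $G(z,\sigma)\le G(\xi,\sigma)=2\artanh(\xi/\sigma)$ for $0<\xi<\sigma$. Hence
\begin{equation}\label{G}
G\nu(z)\ge\frac{\tau_\nu\,\xi}{1+|z|^2/c^2}\quad(z\in\Pi),\qquad
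G\nu(z)\le\frac{\tau_\nu\,\xi}{1-\xi^2/c^2}\quad(0<\xi<c).
\end{equation}

A \emph{band set} is a nonempty finite union $X$ of intervals $[c,d]$ or $[c,\infty)$, with $0<c<d$. Its harmonic measure $w_X$ is the bounded continuous function on $\overline\Pi$ that is harmonic in $\Pi\setminus X$, equals $1$ on $X$ and vanishes on $i\mathbb R$. It is superharmonic in $\Pi$ and its greatest harmonic minorant is zero. By the Riesz decomposition, $w_X=G\nu_X$ for a positive measure $\nu_X$ on $X$. Using (\ref{G}), we define
\[
\tau(X)=\tau_{\nu_X}=\lim_{\xi\downarrow0}\frac{w_X(\xi)}{\xi}\in(0,\infty).
\]
This quantity increases with $X$. For any set $\Sigma\subset[c,\infty)$ containing a band set, put
\[
\tau(\Sigma)=\sup\{\tau(X):X\subset\Sigma\text{ a band set}\},\qquad \omega(\Sigma)=1/\tau(\Sigma).
\]

\begin{lem}\label{tau}
\begin{enumerate}
\item[i)] If $\Sigma$ is covered by band sets $X_1,\dots,X_j$, then $\tau(\Sigma)\le\sum_i\tau(X_i)$.
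\item[ii)] $\omega([c,d])=c\,\K(c/d)$ and $\omega([c,\infty))=\pi c/2$. In particular $\tau([c,d])\to0$ when the interval shrinks to a positive point.
\item[iii)] Let $\nu$ be a finite positive measure on a bounded band set $X$. If $G\nu$ is continuous and $G\nu\le c_1$ on $X$, then $\tau(X)\ge\tau_\nu/c_1$.
\end{enumerate}
\end{lem}

\begin{proof}
The maximum principle gives $w_X\le\sum_iw_{X_i}$ for every band set $X\subset\Sigma$ in i), and $G\nu\le c_1w_X$ in iii). Divide by $\xi$ and let $\xi\downarrow0$.

For ii), let $\varrho=c/d$, with $\varrho=0$ for the half-line. The function
\[
z\mapsto\int_0^{z/c}\frac{dt}{\sqrt{(1-t^2)(1-\varrho^2t^2)}}
\]
maps the first quadrant conformally onto a rectangle of width $\K(\varrho)$, or a half-strip if $\varrho=0$. The imaginary half-axis and the given interval go to the two vertical sides. Its real part, divided by $\K(\varrho)$ and reflected evenly in the real axis, is therefore the harmonic measure. The derivative at $0$ is $1/(c\K(\varrho))$.
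\end{proof}

The first estimate combines the two-constants theorem with the mean value inequality.

\begin{lem}\label{low}
Let $X\subset[c,\infty)$ be a band set, $0<r\le1$, $N,p\ge0$ and $\ell\in\mathbb R$. Let $f$ be holomorphic near $\overline\Pi\cup\overline{D(0,r)}$, with $f(0)=1$ and
\begin{align*}
\log|f(z)|&\le N(1+|z|^{1/2})+p\,\xi_-&&\text{on }\overline\Pi\cup\overline{D(0,r)},\\
\log|f(z)|&\le N(1+|z|^{1/2})-\ell&&\text{on }X.
\end{align*}
Then
\[
\ell\le\omega(X)\Big(1+\frac{r^2}{c^2}\Big)\Big(p+\frac{3\pi N}{r}\Big).
\]
\end{lem}

\begin{proof}
We may assume $\ell>0$. On $\overline\Pi$ we have $|z|^{1/2}\le\sqrt2\operatorname{Re}\sqrt z$. The function
\[
\log|f|-N(1+\sqrt2\operatorname{Re}\sqrt z)+\ell w_X
\]
is subharmonic and bounded above in $\Pi\setminus X$, and nonpositive on the boundary. So it is nonpositive on $\overline\Pi$. By (\ref{G}), on the circle $|z|=r$ we get
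\[
\log|f(z)|\le3N+p\,\xi_--\frac{\ell\,\tau(X)}{1+r^2/c^2}\,\xi_+ .
\]
The mean of the left side is at least $\log|f(0)|=0$, and the means of $\xi_+$ and $\xi_-$ both equal $r/\pi$.
\end{proof}

For a bounded function $\lambda$ on $[0,T]$ we define the entire function
\begin{equation}\label{F}
F_\lambda(z)=1-z\int_0^Te^{-z(T-t)}\lambda(t)\,dt .
\end{equation}
The second estimate relies on H\"ormander's theorem \cite[Theorem 4.4.2]{Ho}: if $U$ is subharmonic in $\mathbb C$ and $\int|h|^2e^{-2U}<\infty$, then $\overline\partial v=h$ has a solution $v\in L^2_{loc}$ with
\[
\int_{\mathbb C}|v|^2e^{-2U}(1+|z|^2)^{-2}\le\int_{\mathbb C}|h|^2e^{-2U}.
\]

\begin{lem}\label{up}
Let $\nu$ be a positive measure on $[c,\infty)$ with $0<\tau_\nu<\infty$, and let $0<\varepsilon<1$. There is $\delta>0$ such that, for all large $T$, some real $\lambda\in C^\infty[0,T]$ satisfies
\begin{equation}\label{near}
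|\lambda|\le1+e^{-\delta T}\ \text{ on }[0,T],\qquad|\lambda-1|\le e^{-\delta T}\ \text{ on }[1,T],
\end{equation}
and, for all $\sigma\ge c/2$ and $0<r\le\min(1,c/4)$,
\begin{equation}\label{small}
|F_\lambda(\sigma)|\le\frac1r\exp\Big(rT-\frac{(1-\varepsilon)T}{\tau_\nu}\inf_{D(\sigma,r)}G\nu\Big).
\end{equation}
\end{lem}

\begin{proof}
The constants $C$ do not depend on $T$, $\sigma$ or $r$.

\textbf{Step 1.} Define
\[
U(z)=(T-1)\xi-\frac{(1-\varepsilon)T}{\tau_\nu}G\nu(z)\quad(\xi>0),\qquad U(z)=0\quad(\xi\le0).
\]
Choose $0<\rho\le c/8$ with $(1-\varepsilon)/(1-4\rho^2/c^2)\le1-\varepsilon/2$. For $T\ge4/\varepsilon$, (\ref{G}) gives
\[
\varepsilon T\xi/4\le U(z)\le(T-1)\xi\qquad(0\le\xi\le2\rho).
\]
The function $U$ is subharmonic in both open half-planes. At each point of $i\mathbb R$ it is continuous and zero, and it is nonnegative nearby. Hence it is subharmonic in $\mathbb C$.

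Let $\chi(\xi)$ be smooth, equal to $0$ for $\xi\le\rho$ and to $1$ for $\xi\ge2\rho$. H\"ormander's theorem gives $v$ with $\overline\partial v=\chi'(\xi)/(2z)$ and
\begin{equation}\label{L2}
\int_{\mathbb C}|v|^2e^{-2U}(1+|z|^2)^{-2}\le C\eta^2,\qquad\eta=e^{-\varepsilon\rho T/4}.
\end{equation}
Then $\Psi=\chi(\xi)/z-v$ is entire. If $r\le1$ and $D(z,r)$ does not meet the strip $\rho<\xi<2\rho$, then $v$ is holomorphic in that disc, and the mean value inequality yields
\begin{equation}\label{pt}
|v(z)|\le C\eta\,r^{-1}(1+|z|)^2\sup_{D(z,r)}e^U .
\end{equation}

\textbf{Step 2.} Since $U\le(T-1)\xi_+$, (\ref{L2}) and the mean value inequality on unit discs give $|\Psi(z)|\le C_T(1+|z|)^2e^{(T-1)\xi_+}$. By the Paley--Wiener--Schwartz theorem, $\Psi(z)=\langle\psi_0,e^{zt}\rangle$ for a distribution $\psi_0$ supported in $[0,T-1]$. For large $T$, (\ref{pt}) with $r=1/T$ gives $|\Psi(iy)|\le CT\eta(1+|y|)^2$ for real $y$.

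Fix $\theta\in C_c^\infty(0,1)$ with $\theta\ge0$ and $\int\theta=1$, and put $\Theta(z)=\int e^{zt}\theta(t)dt$. The function $\psi=\theta*\psi_0$ is smooth and supported in $[0,T]$, and $\int e^{zt}\psi\,dt=\Theta\Psi$. Fourier inversion gives $\|\psi\|_\infty\le CT\eta$. Therefore
\[
\lambda(t)=\int_0^t\theta(s)\,ds+\psi(t)
\]
satisfies (\ref{near}) for large $T$, with $\delta=\varepsilon\rho/8$.

\textbf{Step 3.} Integration by parts gives $F_\lambda(z)=e^{-zT}\Theta(z)(1-z\Psi(z))$. For $\sigma\ge c/2$ this reads
\[
F_\lambda(\sigma)=\sigma e^{-\sigma}\Theta(\sigma)\cdot e^{-(T-1)\sigma}v(\sigma).
\]
The function $(1+\sigma)^3e^{-\sigma}\Theta(\sigma)$ is bounded on $(0,\infty)$. So (\ref{pt}) gives (\ref{small}) with an additional factor $C\eta$, which is at most $1$ for large $T$. Finally we replace $\lambda$ by its real part. This replaces $F_\lambda(\sigma)$ by its real part and preserves all the bounds.
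\end{proof}

\section{Lower Bound for the Systems $\mathbf{S_\alpha}$ with Arbitrary Data}

We now let $\alpha$ be complex and write $\xi=\operatorname{Re}\alpha$. The parabolic state is entire in $\alpha$, whereas the stationary state has a pole at $\alpha=0$ whenever the net heat input
\[
m=\int_\Omega g_\infty\,dx-\int_{\Gamma_2}q_\infty\,d\gamma
\]
is not zero. Throughout the section we assume
\begin{equation}\label{size}
T\ge1,\qquad B\ge2,\qquad\|v_b\|_H+\|g\|_{\mathcal H}+\|q\|_{\mathcal Q}\le B,
\end{equation}
and the constants depend only on $\Omega$, $\Gamma_1$, $I$, $b$, $g_\infty$ and $q_\infty$.

The trace and Poincar\'e inequalities in $W^{1,1}(\Omega)$, applied to $|v|^2$ minus its mean, give
\begin{equation}\label{tr}
\Big|\int_{\Gamma_1}|v|^2d\gamma-\kappa\|v\|_H^2\Big|\le C_0\|v\|_H\|\nabla v\|_H,\qquad\forall v\in V.
\end{equation}

\begin{lem}\label{par}
The map $\alpha\mapsto u_\alpha(T)\in H$ is entire, and
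\[
\|u_\alpha(T)\|_H\le C(1+|\alpha|)\,TB\,\exp\big(T(\kappa\xi_-+\tfrac12C_0^2\xi_-^2)\big).
\]
\end{lem}

\begin{proof}
By (\ref{tr}), $a_\alpha$ satisfies a G\aa rding inequality for every $\alpha\in\mathbb C$. By Lions' theorem, $u\mapsto(\dot u+a_\alpha(u,\cdot),u(0))$ is an isomorphism from $L^2(0,T;V)\cap H^1(0,T;V')$ onto $L^2(0,T;V')\times H$. This map and the right side of (\ref{var}) are affine in $\alpha$, so the solution is entire.

Let $\beta(t)$ be the $V'$ norm of the right side of (\ref{var}). Then $\int_0^T\beta^2\le C(B^2+|\alpha|^2T)$. Take $v=u=u_\alpha(t)$ in (\ref{var}) and take real parts. By (\ref{tr}) and Young's inequality,
\begin{align*}
\frac12\frac{d}{dt}\|u\|_H^2
&\le-\|\nabla u\|_H^2+\kappa\xi_-\|u\|_H^2+C_0\xi_-\|u\|_H\|\nabla u\|_H+\beta(\|u\|_H+\|\nabla u\|_H)\\
&\le\Big(\kappa\xi_-+\frac12C_0^2\xi_-^2+\frac1{2T}\Big)\|u\|_H^2+\frac{1+T}{2}\beta^2 .
\end{align*}
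Gronwall's lemma completes the proof.
\end{proof}

\begin{lem}\label{ell}
There is $r_0\in(0,1)$ such that $u_{\infty\alpha}-m/(\alpha|\Gamma_1|)$ extends holomorphically to $\xi>-2r_0$, with $V$ norm at most $C(1+|\alpha|)$ for $\xi\ge-r_0$.
\end{lem}

\begin{proof}
Give $V$ the equivalent inner product $a_1$, and define $\mathcal T$ by $a_1(\mathcal Tu,v)=\int_{\Gamma_1}u\overline v\,d\gamma$. The operator $\mathcal T$ is compact and self-adjoint, $0\le\mathcal T\le1$, and its eigenspace for the eigenvalue $1$ consists of the constants. Problem $P_\alpha$ has the form
\[
(1-\mathcal T+\alpha\mathcal T)u=f_0+\alpha f_1
\]
with fixed $f_0,f_1\in V$. Testing with $v=1$ shows that the projection of $u$ on the constants is $(m+\alpha\int_{\Gamma_1}b)/(\alpha|\Gamma_1|)$. On their orthogonal complement the spectrum of $\mathcal T$ lies in $[0,1-2r_0]$ for some $r_0>0$. For $t$ in that interval, $\operatorname{Re}(1-t+\alpha t)\ge2r_0-\xi_-$. The spectral theorem gives the result.
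\end{proof}

\begin{thm}\label{A}
Assume $m\ne0$. For all data satisfying (\ref{size}), with $N=\log(TB)$,
\[
\sup_{\alpha\in I}\|u_\alpha(T)-u_{\infty\alpha}\|_H\ge
\exp\Big(-\K\Big(\frac{\alpha_0}{\alpha_1}\Big)\frac{\alpha_0|\Gamma_1|}{|\Omega|}\,T-C\sqrt{NT}-CN\Big).
\]
For $I=[\alpha_0,\infty)$ the factor $\K(\alpha_0/\alpha_1)$ equals $\pi/2$.
\end{thm}

\begin{proof}
Consider
\[
f(\alpha)=\frac{\kappa\alpha}{m}\int_\Omega\big(u_{\infty\alpha}-u_\alpha(T)\big)\,dx .
\]
By Lemmas \ref{par} and \ref{ell}, $f$ is holomorphic for $\xi>-2r_0$, and $f(0)=1$ whatever the data $v_b,g,q$ are. For $0<r\le r_0$ and $\xi\ge-r$ the same lemmas give
\[
\log|f(\alpha)|\le CN(1+|\alpha|^{1/2})+(\kappa+Cr)T\xi_- .
\]
On $I$ we have $|f(\alpha)|\le C\alpha\,\mathcal E$. So Lemma \ref{low} applies with $X=I$ and any $\ell$ such that $\mathcal E\le e^{-\ell}$. It follows that $\mathcal E>0$ and
\[
\log\frac1{\mathcal E}\le\omega(I)\Big(1+\frac{r^2}{\alpha_0^2}\Big)\Big((\kappa+Cr)T+\frac{CN}{r}\Big)
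\le\kappa\,\omega(I)T+C\Big(rT+\frac Nr\Big).
\]
Take $r=\min(r_0,\sqrt{N/T})$ and use Lemma \ref{tau} ii).
\end{proof}

\section{Exact Exponent for Real Neumann Boundary Controls}

In this section and the next, $\alpha$ is real and the stationary data are (\ref{stat}). We call an eigenvalue of $A_\alpha$ \emph{excited} if it has an eigenfunction $e$ with $(q_0,e)_Q\ne0$, and we define
\[
\Sigma_I=\text{closure of }\{\sigma:\ \sigma\text{ is an excited eigenvalue of }A_\alpha\text{ for some }\alpha\in I\}.
\]
We first describe this set. We shall use the following unique continuation property:
\begin{equation}\label{uc}
e\in V,\quad e|_{\Gamma_1}=0,\quad a(e,v)=\sigma(e,v)_H\ \ \forall v\in V\qquad\Longrightarrow\qquad e=0 .
\end{equation}
Indeed, the extension of $e$ by zero across an open piece of $\Gamma_1$ solves $-\Delta e=\sigma e$ weakly, so it is analytic.

The operators $A_\alpha$ form a self-adjoint holomorphic family of type (B) with compact resolvent. By \cite[Theorem VII.3.9 and Remark VII.4.22]{Ka}, there are real-analytic eigenvalue branches $\mu_k(\alpha)$ on $(0,\infty)$, not necessarily ordered, with real-analytic eigenfunctions $e_k(\alpha)$ that form an orthonormal basis of $H$. By the first order perturbation formula and (\ref{uc}),
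\begin{equation}\label{HF}
\mu_k'(\alpha)=\int_{\Gamma_1}|e_k(\alpha)|^2d\gamma>0 .
\end{equation}
The coefficients
\[
h_k(\alpha)=(u_{\infty\alpha},e_k(\alpha))_H=-(q_0,e_k(\alpha))_Q/\mu_k(\alpha)
\]
are real-analytic. Call $k$ \emph{active} if $h_k\not\equiv0$. Active indices exist, because $q_0\ne0$ implies $u_{\infty\alpha}\ne0$.

\begin{lem}\label{modes}
\begin{enumerate}
\item[i)] $\Sigma_I$ is the union of the nondegenerate intervals $\overline{\mu_k(I)}$ over the active $k$. Only finitely many of them meet a given bounded set.
\item[ii)] For $v_b=0$, $g=0$ and $q(t)=\lambda(t)q_0$,
\begin{equation}\label{pars}
\|u_\alpha(T)-u_{\infty\alpha}\|_H^2=\sum_k|h_k(\alpha)|^2\,|F_\lambda(\mu_k(\alpha))|^2,
\end{equation}
and $\sum_k|h_k(\alpha)|^2$ is bounded for $\alpha\ge\alpha_0$.
\end{enumerate}
\end{lem}

\begin{proof}
The zeros of an active $h_k$ are isolated, the branches are strictly increasing, and $\mu_k(\alpha_0)\to\infty$ as $k\to\infty$. This gives i).

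The function $y_k=(u_\alpha,e_k)_H$ solves $\dot y_k+\mu_ky_k=\mu_kh_k\lambda$ with $y_k(0)=0$. Hence $h_k-y_k(T)=h_kF_\lambda(\mu_k)$, which gives (\ref{pars}). The last assertion follows from the coercivity of $a_{\alpha_0}$.
\end{proof}

\begin{thm}\label{B}
For every $q_0\in Q\setminus\{0\}$ and every interval $I$,
\[
\lim_{T\to\infty}\frac1T\log\frac1{E_I(T)}=\omega(\Sigma_I),\qquad
\frac\pi2\mu(\alpha_0)\le\frac\pi2\min\Sigma_I\le\omega(\Sigma_I)<\infty .
\]
Every exponent smaller than $\omega(\Sigma_I)$ is achieved, for large $T$, by smooth controls that satisfy (\ref{near}) for some $\delta>0$.
\end{thm}

\begin{proof}
The inequalities follow from Lemmas \ref{tau} and \ref{modes}. We prove the limit in two steps.

\textbf{Step 1.} Let $Z$ consist, for the active $k$, of the points $\mu_k(\alpha)$ with $\alpha\in I$ and $h_k(\alpha)=0$, and of the finite limits $\lim_{\alpha\to\infty}\mu_k(\alpha)$. The set $Z$ is closed and countable.

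Let $\varepsilon>0$ be small. By Lemma \ref{tau} and $\tau([R,\infty))=2/(\pi R)$, there is a bounded band set $X\subset\Sigma_I$ with $\tau(X)\ge\tau(\Sigma_I)-\varepsilon$. Enclose the $i$-th point of $Z\cap X$ in an open interval $J_i$ with $\tau(\overline{J_i})\le2^{-i}\varepsilon$, and extract a finite subcover. Remove these intervals from $X$ and discard any isolated points that remain; such points lie in the closures $\overline{J_i}$. We obtain a band set $X'\subset\Sigma_I\setminus Z$ with $\tau(X')\ge\tau(\Sigma_I)-2\varepsilon$.

Finitely many active branches meet $X'$. For each of them the set $\{\alpha\in I:\mu_k(\alpha)\in X'\}$ is compact and contains no zero of $h_k$, and the images of these sets cover $X'$. By (\ref{pars}),
\[
|F_\lambda|\le C\,\mathcal E\quad\text{on }X',
\]
with $C$ independent of $T$ and $\lambda$. Also $F_\lambda(0)=1$ and $|F_\lambda(z)|\le1+2T|z|e^{T\xi_-}$. Lemma \ref{low}, with $p=T$, $N=C\log T$ and $r=T^{-1/2}$, gives
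\[
\log(1/E_I(T))\le\omega(X')(T+o(T)).
\]
Letting $\varepsilon\to0$ bounds the upper limit by $\omega(\Sigma_I)$.

\textbf{Step 2.} Choose $R$ so that $X=\Sigma_I\cap(0,R]$ is a band set and $2/(\pi R)\le\varepsilon$. Put $\nu=\nu_X+\nu_{[R,\infty)}$, so that $\tau_\nu\le\tau(\Sigma_I)+\varepsilon$. The potential
\[
G\nu(z)=w_X(z)+\frac2\pi\operatorname{Re}\arcsin(z/R)
\]
is uniformly continuous on $\overline\Pi$ and at least $1$ on $\Sigma_I$. For a small fixed $r\le\varepsilon$ it is therefore at least $1-\varepsilon$ on $D(\sigma,r)$, for all $\sigma\in\Sigma_I$. Apply Lemma \ref{up} with $c=\min\Sigma_I$. By (\ref{pars}), the resulting control satisfies
\[
\mathcal E\le\frac Cr\exp\Big(\varepsilon T-\frac{(1-\varepsilon)^2T}{\tau(\Sigma_I)+\varepsilon}\Big).
\]
Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\begin{cor}\label{sharp}
Assume $\int_{\Gamma_2}q_0\,d\gamma\ne0$. Then
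\begin{equation}\label{chain}
\omega(\Sigma_I)\le\liminf_{T\to\infty}\frac1T\log\frac1{\widetilde E_I(T)}
\le\limsup_{T\to\infty}\frac1T\log\frac1{\widetilde E_I(T)}\le\K\Big(\frac{\alpha_0}{\alpha_1}\Big)\kappa\alpha_0 .
\end{equation}
If $\alpha_0\to0$ with $\varrho=\alpha_0/\alpha_1\in[0,1)$ fixed, the ratio of the two outer terms tends to $1$. Hence in no domain can the factor $\K(\varrho)$ of Theorem \ref{A}, and in particular $\pi/2$, be replaced by a smaller number independent of $\alpha_0$.
\end{cor}

\begin{proof}
Theorems \ref{A} and \ref{B} give (\ref{chain}). By (\ref{tr}) and the test function $1$,
\[
\kappa\alpha-C_0^2\alpha^2/4\le\mu(\alpha)\le\kappa\alpha .
\]
The other eigenvalues of $A_\alpha$ are at least the first positive Neumann eigenvalue $\mu_N$. Thus, for small $\alpha_0$,
\[
\Sigma_I\subset[\kappa\alpha_0-C_0^2\alpha_0^2/4,\ \kappa\alpha_1]\cup[\mu_N,\infty).
\]
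Lemma \ref{tau} gives $\tau(\Sigma_I)\le(1+o(1))/(\kappa\alpha_0\K(\varrho))+2/(\pi\mu_N)$, which proves the assertion.
\end{proof}

\begin{rem}
The constant control $\lambda=1$ has exponent $\min\Sigma_I$. To do better, the control must exceed $1$ somewhere and must depend on $T$. Both facts follow from
\[
e^{\sigma T}F_\lambda(\sigma)=1-\sigma\int_0^Te^{\sigma t}(\lambda(t)-1)\,dt .
\]
If $\lambda\le1$, then $F_\lambda(\sigma)\ge e^{-\sigma T}$. If one bounded $\lambda$ on $(0,\infty)$ gave $\mathcal E=O(e^{-\gamma T})$ with $\gamma>\min\Sigma_I$, the improper integral $\int_0^\infty e^{zt}(\lambda-1)dt$ would converge to $1/z$ on an interval of positive numbers. This is impossible, since the integral would then be holomorphic in a half-plane containing that open interval and $0$.
\end{rem}

\section{Behaviour of the Exponent when $\mathbf{\alpha_0\to\infty}$}

For $I=[\alpha_0,\infty)$ and large $\alpha_0$, all the systems $S_\alpha$ are close to $S$. We show that the exponent of Theorem \ref{B} nevertheless grows at most logarithmically, provided $q_0$ excites some eigenvalue of $A_\infty$. Let $\sigma_1<\sigma_2<\cdots$ be the distinct excited eigenvalues of $A_\infty$, and put
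\[
\vartheta=\sum_j\frac1{\sigma_j}\in[0,\infty].
\]

\begin{prop}\label{log}
For $I=[\alpha_0,\infty)$, with the conventions $1/\infty=0$ and $1/0=\infty$,
\[
\lim_{\alpha_0\to\infty}\omega(\Sigma_I)=\infty,\qquad
\limsup_{\alpha_0\to\infty}\frac{\omega(\Sigma_I)}{\log\alpha_0}\le\frac1{2\vartheta}.
\]
\end{prop}

\begin{proof}
For $b=0$ and bounded data, the solutions of $P_\alpha$ stay bounded in $V$ as $\alpha\to\infty$, and their traces on $\Gamma_1$ tend to zero. Since $V$ is compactly embedded in $H$, it follows that $A_\alpha^{-1}\to A_\infty^{-1}$ in norm and that $u_{\infty\alpha}$ tends in $H$ to the solution of $P$. In particular the ordered eigenvalues increase to those of $A_\infty$, and the spectral projections converge.

For fixed $R$, the set $\Sigma_I$ is thus covered by $[R,\infty)$ and a fixed number of intervals that shrink to points. By Lemma \ref{tau}, $\limsup\tau(\Sigma_I)\le2/(\pi R)$. This gives the first assertion.

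For large $\alpha$, the eigenvalues near $\sigma_j$ belong to a fixed finite set of branches, all tending to $\sigma_j$. The projection of $u_{\infty\alpha}$ on their eigenfunctions has a nonzero limit, so one of these branches, $\mu_k$, is active. We claim that
\[
\liminf_{\alpha\to\infty}\|\alpha e_k(\alpha)\|_{L^2(\Gamma_1)}>0 .
\]
Otherwise, along a sequence, $e_k(\alpha)$ would converge weakly in $V$ to a function of unit $H$ norm satisfying the hypotheses of (\ref{uc}). By (\ref{HF}) we conclude that $\mu_k'(\alpha)\ge c_j\alpha^{-2}$ for large $\alpha$, with $c_j>0$. Hence
\[
[\sigma_j-c_j/\alpha_0,\ \sigma_j]\subset\Sigma_I\qquad\text{for large }\alpha_0 .
\]

Fix $J$, and let $\nu$ be the sum of the uniform probability measures on these intervals for $j\le J$. Its potential is continuous. On each interval, the measure of that interval contributes at most $\log\alpha_0+O(1)$ to $G\nu$, and the others contribute $O(1)$. Lemma \ref{tau} iii) gives
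\[
\tau(\Sigma_I)\ge\frac{2\sum_{j\le J}\sigma_j^{-1}}{\log\alpha_0+C_J}.
\]
Let $\alpha_0\to\infty$ and take the supremum over $J$.
\end{proof}

The constant $1/(2\vartheta)$ is attained in a spherical shell, where we can also treat arbitrary data. Let
\begin{equation}\label{shell}
\Omega=\{R_1<|x|<R_2\},\quad\Gamma_1=\{|x|=R_2\},\quad\Gamma_2=\{|x|=R_1\},\quad q_0=1,
\end{equation}
with $0<R_1<R_2$. The excited eigenvalues are exactly those of the radial problem. With respect to $s^{n-1}ds$, the radial part of $A_\infty^{-1}$ has the kernel $\int_{\max(s,s')}^{R_2}t^{1-n}dt$. By Mercer's theorem,
\[
\vartheta=\int_{R_1}^{R_2}s^{n-1}\int_s^{R_2}t^{1-n}\,dt\,ds .
\]
For $n=3$ this is $(R_2-R_1)^2(R_2+2R_1)/(6R_2)$.

\begin{thm}\label{C}
Assume (\ref{stat}) and (\ref{shell}).
\begin{enumerate}
\item[i)] For every interval $I$, $\ \lim_{T\to\infty}T^{-1}\log(1/\widetilde E_I(T))=\omega(\Sigma_I)$.
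\item[ii)] For $I=[\alpha_0,\infty)$, both $E_I(T)$ and $\widetilde E_I(T)$ are of the form
\[
\alpha_0^{-(1+o(1))\,T/(2\vartheta)}\qquad\text{as }\min(\alpha_0,T)\to\infty .
\]
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Step 1.} Let $\phi_z$ be the radial solution of $-\Delta\phi=z\phi$ with $\phi=1$ and $\partial\phi/\partial n=0$ on $\Gamma_2$. It is entire in $z$, and Gronwall's lemma gives $|\phi_z|\le Ce^{C|z|^{1/2}}$ in $\Omega$. For data as in (\ref{Et}) and $T\ge1$, define
\[
f(z)=1+\frac{z}{|\Gamma_2|}\Big[e^{-zT}\!\int_\Omega v_b\phi_z\,dx
+\int_0^T\!e^{-z(T-t)}\Big(\int_\Omega g(t)\phi_z\,dx-\int_{\Gamma_2}q(t)\,d\gamma\Big)dt\Big].
\]
This function is entire, $f(0)=1$, and $\log|f(z)|\le C\sqrt T(1+|z|^{1/2})+T\xi_-$.

If $\sigma$ is a radial eigenvalue of $A_\alpha$, then $\phi_\sigma$ is an eigenfunction. By (\ref{var}), the bracket at $z=\sigma$ equals $(u_\alpha(T),\phi_\sigma)_H$. Moreover $\sigma(u_{\infty\alpha},\phi_\sigma)_H=-|\Gamma_2|$. Therefore
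\[
f(\sigma)=\frac{\sigma}{|\Gamma_2|}\,(u_\alpha(T)-u_{\infty\alpha},\phi_\sigma)_H,
\]
and $|f(\sigma)|\le Ce^{C\sqrt\sigma}\mathcal E$ on $\Sigma_I$. Apply Lemma \ref{low} with $r=T^{-1/4}$ to every band set in $\Sigma_I$. We obtain
\begin{equation}\label{unif}
\log(1/\widetilde E_I(T))\le\omega(\Sigma_I)\,(T+CT^{3/4}),
\end{equation}
where $C$ depends only on $\Omega$ and on a positive lower bound for $\alpha_0$. With Theorem \ref{B}, this proves i). With Proposition \ref{log}, it proves the lower bound for both errors in ii).

\textbf{Step 2.} Let $\sigma=\sigma_j(\alpha)$ be the $j$-th radial eigenvalue of $A_\alpha$, which increases to $\sigma_j$. Let $e(s)$, $s=|x|$, be its real eigenfunction with $\|e\|_H=1$. The function $W=(e')^2+\sigma e^2$ satisfies $W'=-2(n-1)(e')^2/s\le0$ and $\int_\Omega W\,dx\le2\sigma$. Hence
\[
\alpha^2e(R_2)^2=e'(R_2)^2\le W(R_2)\le2\sigma/|\Omega| .
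\]
By (\ref{HF}), $\sigma_j'(\alpha)\le2\kappa\sigma_j/\alpha^2$, and so
\begin{equation}\label{width}
0\le\sigma_j-\sigma_j(\alpha)\le2\kappa\sigma_j/\alpha\qquad\text{for all }j\text{ and }\alpha>0 .
\end{equation}

\textbf{Step 3.} Apply Lemma \ref{up} to $\nu=\sum_j\delta_{\sigma_j}$, for which $c=\sigma_1$ and $\tau_\nu=2\vartheta$. The resulting control depends on $T$ and $\varepsilon$ but not on $\alpha_0$. For large $\alpha$ we may take $\sigma=\sigma_j(\alpha)$ and $r=1/\alpha$ in (\ref{small}). By (\ref{width}), on $D(\sigma,r)$ we have
\[
G\nu(z)\ge G(z,\sigma_j)\ge\log\frac{\alpha\sigma_j}{2\kappa\sigma_j+1}\ge\log\alpha-C,
\]
uniformly in $j$. Then (\ref{pars}) gives
\[
\|u_\alpha(T)-u_{\infty\alpha}\|_H\le C\alpha\exp\Big(\frac T\alpha-\frac{(1-\varepsilon)T}{2\vartheta}(\log\alpha-C)\Big)
\le\alpha^{-(1-2\varepsilon)T/(2\vartheta)}
\]
once $\alpha$ and $T$ exceed a constant depending only on $\varepsilon$ and $\Omega$. Taking $\varepsilon<1/2$ and the supremum over $\alpha\ge\alpha_0$ proves the upper bound in ii).
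\end{proof}

\begin{rem}
For a general domain and fixed $I$ we have not determined the rate of $\widetilde E_I(T)$. When $\int_{\Gamma_2}q_0\ne0$ it is enclosed by (\ref{chain}), but the two ends of (\ref{chain}) are far apart for large $\alpha_0$.
\end{rem}

\section{Constant Real Controls when $\mathbf{T\to+\infty}$}

We close with the open problem of \cite[Section 6]{BGT}. Fix $\alpha\in(0,\infty]$, $M>0$ and a target $z_d(t)$, and let the profile $q_0(t)$ depend on time. Let $u^0$ be the state with zero flux, and let $u^1$ be the state with flux $q_0$ and all other data zero. The constant $\lambda$ that minimizes $\|u^0+\lambda u^1-z_d\|_{\mathcal H}^2+M\|\lambda q_0\|_{\mathcal Q}^2$ is
\begin{equation}\label{lam}
\overline\lambda(T)=\frac{\int_0^T(u^1,z_d-u^0)_H\,dt}{\int_0^T\big(M\|q_0\|_Q^2+\|u^1\|_H^2\big)\,dt}.
\end{equation}
The elliptic optimum $\overline\lambda$ is the same quotient for the stationary data and states, without the time integrals. It is asked in \cite{BGT} whether $\overline\lambda(T)\to\overline\lambda$, and a negative answer is expected there. For strongly convergent data the answer is positive, by an elementary argument. This agrees with the results on time-independent controls in \cite{PZ}.

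\begin{prop}
Let $g$, $z_d$ and $q_0$ be locally square integrable on $[0,\infty)$. Suppose that as $t\to\infty$ they converge in $H$, $H$ and $Q$ to the stationary data, and that the limit of $q_0$ is not zero. Then $\overline\lambda(T)\to\overline\lambda$.
\end{prop}

\begin{proof}
Let $w$ be the difference between $u^0$ or $u^1$ and its stationary state. The energy inequality in the proof of \cite[Theorem 6.1]{BGT} has the form $\frac d{dt}\|w\|_H^2+c\|w\|_H^2\le\beta(t)$, with $c>0$ and $\beta(t)\to0$. So $w(t)\to0$ in $H$, and both integrands in (\ref{lam}) converge to their stationary values. Divide the numerator and the denominator by $T$.
\end{proof}

The next example shows that this convergence is in general no faster than $1/T$, although the states converge exponentially.

\begin{exa}
Let $b=0$, $g=0$, $v_b=0$, and let $q_0\ne0$ be constant in time. Take $z_d=h$, the stationary state with flux $q_0$. Put $p=(A_\alpha^{-1}h,h)_H>0$ and $d=M\|q_0\|_Q^2+\|h\|_H^2$. Then $\overline\lambda=\|h\|_H^2/d$ and $u^1(t)=h-e^{-tA_\alpha}h$, so that
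\[
\overline\lambda(T)=\frac{T\|h\|_H^2-p+o(1)}{Td-\frac32p+o(1)},\qquad
\lim_{T\to\infty}T\big(\overline\lambda(T)-\overline\lambda\big)=\frac pd\Big(\frac32\overline\lambda-1\Big).
\]
The limit is nonzero for all values of $M$ except one.
\end{exa}

\begin{thebibliography}{99}

\bibitem{BGT} C. M. Bollo, C. M. Gariboldi, D. A. Tarzia, Neumann boundary optimal control problems governed by parabolic variational equalities, arXiv:2103.15115 (2021).

\bibitem{CCG} Y. Chitour, J.-M. Coron, M. Garavello, On conditions that prevent steady-state controllability of certain linear partial differential equations, Discrete Contin. Dyn. Syst. 14 (2006), 643--672.

\bibitem{DTT} T. A. Driscoll, K.-C. Toh, L. N. Trefethen, From potential theory to matrix iterations in six steps, SIAM Rev. 40 (1998), 547--578.

\bibitem{FR} H. O. Fattorini, D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, Arch. Rational Mech. Anal. 43 (1971), 272--292.

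\bibitem{FI} A. V. Fursikov, O. Yu. Imanuvilov, Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{HS} U. Helmke, M. Sch\"onlein, Uniform ensemble controllability for one-parameter families of time-invariant linear systems, Systems Control Lett. 71 (2014), 69--77.

\bibitem{HZ} M. Hern\'andez, E. Zuazua, Uniform turnpike property and singular limits, arXiv:2308.15257 (2023).

\bibitem{Ho} L. H\"ormander, An Introduction to Complex Analysis in Several Variables, 3rd ed., North-Holland, 1990.

\bibitem{Ka} T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, 1976.

\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, Comm. Partial Differential Equations 20 (1995), 335--356.

\bibitem{LZ} J. Loh\'eac, E. Zuazua, From averaged to simultaneous controllability, Ann. Fac. Sci. Toulouse Math. 25 (2016), 785--828.

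\bibitem{PZ} A. Porretta, E. Zuazua, Remarks on long time versus steady state optimal control, in: Mathematical Paradigms of Climate Science, Springer INdAM Series 15, 2016, 67--89.

\bibitem{Ra} T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

\end{thebibliography}

\end{document}
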